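# A multiscale bundle method for the maximum eigenvalue function: matrix–vector complexity sublinear in the number of variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the minimization, to accuracy $\varepsilon$, of the largest eigenvalue of a symmetric matrix $A_0+\sum_{i=1}^m x_iA_i$ over a known convex body on which this matrix has norm at most one. The data are accessed through queries $u\mapsto(A_0u,\dots,A_mu)$. Only queries are counted, and arithmetic is exact. Cutting planes combined with the Lanczos method use $\tilde O(m/\sqrt\varepsilon)$ queries. For every fixed $\eta>0$, we give a randomized bundle method that uses $\tilde O\big(\sqrt{m/\varepsilon}\,\min\{m,1/\varepsilon\}^{1/4+\eta}\big)$ queries, and hence at most $\tilde O(m^{3/4+\eta}/\sqrt\varepsilon)$. No strict complementarity, transversality or spectral gap is assumed. We also prove that $\Omega(\sqrt{m/\varepsilon})$ queries are necessary in the worst case when $\varepsilon$ is below an absolute constant. At a fixed small accuracy the complexity is therefore $\sqrt m$, up to logarithmic factors.

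**Key words.** eigenvalue optimization – semidefinite programming – bundle methods – matrix–vector complexity – randomized algorithms

## 1. Introduction

### 1.1. Overview

Nonsmooth methods for eigenvalue optimization go back to Cullum, Donath and Wolfe [9]. Much of their appeal is that a large matrix need only be multiplied by vectors. We ask how many such multiplications are needed to solve

$$(P)\qquad f^*:=\min_{x\in\mathcal D}f(x),\qquad f(x):=\lambda_1(A(x)),\qquad A(x):=A_0+\sum_{i=1}^m x_iA_i .$$

Here the $A_i$ are symmetric $n\times n$ matrices and $\mathcal D\subset\mathbb R^m$ is a known compact convex set with nonempty interior. The only assumption on the data is the normalization

$$\|A(x)\|\le1\quad\text{for all }x\in\mathcal D. \tag{1}$$

A *query* sends a vector $u$ and receives $A_0u,\dots,A_mu$. For sparse data this is one pass over the nonzero entries. Computations between queries are exact and are not counted. We seek an *$\varepsilon$-minimizer*, that is, a point $x\in\mathcal D$ with $f(x)\le f^*+\varepsilon$.

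Interior-point methods (see [26] for recent bounds) work with full matrices. The methods that use products fall into three groups.

The first group treats $f$ as a black box. A cutting-plane method needs $\tilde O(m)$ approximate subgradients [19, 22], and the Lanczos method supplies each of them with $\tilde O(\varepsilon^{-1/2})$ products [18]. The total is

$$\tilde O(m/\sqrt\varepsilon). \tag{2}$$

With a subgradient oracle the factor $m$ is unavoidable, even at constant accuracy over a cube [22].

The second group uses the geometry of special domains. Over a simplex, sketched matrix exponentials give the bound $\tilde O(\varepsilon^{-5/2})$ [3, 7]. For the analogous question on matrix games, see [17].

The third group uses the semidefinite structure. It includes the spectral bundle method [15, 11], subspace methods [16], and the second-order bundle method of Oustry [23], which is our starting point. These methods compress $A(x)$ to a subspace. A subspace of dimension $r$ yields $r(r+1)/2$ affine functions of $x$. The dimension count in [23, Lemma 8] and Pataki's rank bound [24] therefore suggest that about $\sqrt m$ vectors could do the work of $m$ cuts. To our knowledge, this has never led to a worst-case improvement of (2) on general domains. In particular, the quadratic convergence proved in [23] is local and requires regularity conditions.

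We show that (2) can be improved by a power of $m$ on all instances satisfying (1). For every fixed $\eta>0$, an $\varepsilon$-minimizer can be found with probability at least $2/3$ using

$$\tilde O\Big(\sqrt{m/\varepsilon}\;\min\{m,1/\varepsilon\}^{1/4+\eta}\Big) \tag{3}$$

queries (Corollary 1). Conversely, for $\varepsilon$ below an absolute constant, every randomized algorithm needs $\Omega(\sqrt{m/\varepsilon})$ queries on some instance (Theorem 5). The two bounds agree up to logarithms when $\varepsilon$ or $m$ is fixed. In general they differ by the last factor in (3), and we do not close this gap.

The gain does not depend on receiving $m+1$ vectors per query. When $m\le1/\varepsilon$, it is enough to perform $\tilde O(m^{3/4+\eta}/\sqrt\varepsilon+m^{3/2+\eta})$ ordinary products $A(x)u$ and $\tilde O(m)$ evaluations of $(u^TA_iu)_i$ (Theorem 3).

The method still localizes the solution by cuts, but it makes them at a coarse spectral resolution, where they are cheap. Accuracy is recovered by averaging across a sequence of scales. At each scale, a random bundle of roughly $\sqrt m$ vectors or fewer controls the second-order effect of the points being averaged.

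Several ingredients come from earlier work.

- The averaging is a form of matrix multiplicative weights with one-sided width [2]. It uses a resolvent potential, as in [1], and alternates sampling with reweighting, as in Clarkson's algorithm [8].
- The random bundle is built like the Hutch++ trace estimator [20, 14].
- Section 5.2 uses the description-length argument of adaptive data analysis [12].
- The lower bound uses the conditioning property of Wishart matrices from [5, 27]. A related lower bound for computing several eigenvectors is in [25].

Section 2 introduces tolerances that differ on a bundle and on its complement. Section 3 studies random bundles, and Sect. 4 shows how to pass from one scale to the next. The global algorithms are in Sect. 5 and the lower bound is in Sect. 6.

### 1.2. Basic notation and terminology

- $\|X\|$, $\|X\|_F$, $\|X\|_1$: operator, Frobenius and trace norms.
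- $X\succeq Y$: the matrix $X-Y$ is positive semidefinite.
- Gaussian matrix: a matrix with independent $N(0,1)$ entries.
- $\mathrm W(k,p)$: the law of $G^TG$ for a $p\times k$ Gaussian matrix $G$.
- $c,C,c_i,C_0$: positive absolute constants.
- $L:=\log(4mn/\varepsilon)$, where $0<\varepsilon\le1$.
- $\tilde O(\cdot)$: a bound up to a constant and a power of $L$. Both may depend on $\eta$, or on the fixed integer $J$ of Sect. 2.

We use the following standard estimates for a $p\times q$ Gaussian matrix $G$ and a fixed matrix $B$ [10, 14, 28]. For $t\ge0$, each of the inequalities

$$\sigma_{\min}(G)\ge\sqrt p-\sqrt q-t,\qquad \|GB\|\le\|B\|_F+(\sqrt p+t)\|B\| \tag{4}$$

fails with probability at most $e^{-t^2/2}$. If $B$ is symmetric of order $p$, then

$$\mathbb P\big(|q^{-1}\operatorname{tr}(G^TBG)-\operatorname{tr}B|>\theta\big)\le2\exp\Big(-cq\min\Big\{\frac{\theta^2}{\|B\|_F^2},\frac{\theta}{\|B\|}\Big\}\Big). \tag{5}$$

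## 2. Enlargements of the level sets

In this section we reduce $(P)$ to a matrix inequality and introduce the relaxations used by the algorithm.

### 2.1. The level problem

For $\lambda\in[-1,1]$ put $S(x):=\lambda I-A(x)$ and $\mathcal D_\lambda:=\{x\in\mathcal D:S(x)\succeq0\}$. By (1), $\|S(x)\|\le2$ on $\mathcal D$. Consider the problem

$$(P_\lambda)\qquad\text{find }x\in\mathcal D\text{ with }S(x)+\varepsilon I\succeq0,\quad\text{or establish that }\operatorname{vol}\mathcal D_\lambda<(\varepsilon/2)^m\operatorname{vol}\mathcal D .$$

**Lemma 1.** *Solving $(P_\lambda)$ for $\lceil\log_2(2/\varepsilon)\rceil$ values of $\lambda$ yields a $3\varepsilon$-minimizer.*

*Proof.* Let $x^*$ solve $(P)$. By convexity and (1), $f\le f^*+\varepsilon$ on $x^*+\frac\varepsilon2(\mathcal D-x^*)$. Hence the second outcome of $(P_\lambda)$ implies $f^*>\lambda-\varepsilon$.

Bisect $[-1,1]$, moving the upper end to $\lambda$ after the first outcome and the lower end after the second. When the interval has length at most $\varepsilon$, the last point found is a $3\varepsilon$-minimizer. If none was found, any point of $\mathcal D$ is one. □

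### 2.2. Tolerances

Fix an integer $J\ge1$ and a real number $K\ge1$ with $K^J\le4/\varepsilon$. The *scales* are

$$v_j:=K^j\varepsilon\le4,\qquad j=0,\dots,J .$$

A *bundle* is a subspace of $\mathbb R^n$ spanned by vectors that have been queried.

**Definition 1.** *A tolerance of level $j$ is a symmetric matrix $N$, together with a bundle $\mathcal V$, such that*

$$2^{-j}\varepsilon I\preceq N\preceq v_jI\qquad\text{and}\qquad Nz=v_jz\quad\text{for all }z\in\mathcal V^\perp .$$

*A point $x\in\mathcal D$ is $N$-feasible if $S(x)+N\succeq0$.*

Problem $(P_\lambda)$ concerns the tolerance $N=\varepsilon I$, $\mathcal V=\{0\}$, of level $0$. We write matrices in blocks according to $\mathbb R^n=\mathcal V\oplus\mathcal V^\perp$. Then $N$ is block diagonal. The affine maps $S_{11}(\cdot)$ and $S_{21}(\cdot)$ are known without further queries.

*Remark 1.* When $S_{22}+v_jI\succ0$, $N$-feasibility means

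$$S_{11}+N_{11}-S_{12}(S_{22}+v_jI)^{-1}S_{21}\succeq0 .$$

The first term is the compression used in first-order semidefinite models. The last has the form of the curvature term in the $\mathcal U$-Hessian [23, Theorem 11], with the pseudo-inverse replaced by a resolvent.

Let $(N,\mathcal V)$ have level $j<J$. Let $\mathcal W$ be any subspace, with orthogonal projector $P$. Define

$$N':=N^{1/2}\big(\tfrac12P+K(I-P)\big)N^{1/2},\qquad\mathcal V':=\mathcal V+N^{1/2}\mathcal W. \tag{6}$$

We have $\frac12N\preceq N'\preceq KN$, and $N'z=KNz=v_{j+1}z$ for $z\perp\mathcal V'$. So $(N',\mathcal V')$ is a tolerance of level $j+1$ once a basis of $N^{1/2}\mathcal W$ has been queried.

We also define the following matrices, which do not depend on $\mathcal W$:

$$M(x):=I+\frac1{2K}\Big(N^{-1/2}S(x)N^{-1/2}+\tfrac12I\Big),\qquad F(x):=M(x)^{-2}-I. \tag{7}$$

The map $M$ is affine, and

$$x\in\mathcal D\text{ is }N\text{-feasible}\iff M(x)\succeq\big(1-\tfrac1{4K}\big)I. \tag{8}$$

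**Lemma 2.** *If $x$ is $N'$-feasible, then $M(x)\succeq\frac12I$, $\|F(x)\|\le3$, and $w^TF(x)w\le0$ for all $w\in\mathcal W$.*

*Proof.* By (6) and (7), $M(x)-I\succeq-\frac12(I-P)$. This gives the first two claims. Let $w\in\mathcal W$ and $u:=M(x)^{-1}w$. Then

$$u^T(w-u)=u^T(M(x)-I)u\ge-\tfrac12\|(I-P)u\|^2\ge-\tfrac12\|u-w\|^2 .$$

Therefore $\|w\|^2=\|u\|^2+2u^T(w-u)+\|w-u\|^2\ge\|u\|^2$. □

### 2.3. Elimination of the bundle

The cost of working with a tolerance is governed by its value outside the bundle. To see this, let $H=S(x)+\beta N$ for some $\beta>0$, and suppose $H_{11}\succ0$. Put

$$U:=\begin{bmatrix}-H_{11}^{-1}H_{12}\\ I\end{bmatrix},\qquad\hat H:=U^THU=H_{22}-H_{21}H_{11}^{-1}H_{12}. \tag{9}$$

The matrix $U$ is known, and a product with $\hat H$ costs one query.

**Lemma 3.** *Let $N$ have level $j<J$, let $x\in\mathcal D$ satisfy $S(x)+KN\succeq0$, and let $0<\xi<1$. There is a symmetric matrix $R$ with*

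$$(1-\xi)M(x)^{-1}\preceq R\preceq(1+\xi)M(x)^{-1}$$

*whose product with any vector costs $O(v_{j+1}^{-1/2}\log(2/\xi))$ queries.*

*Proof.* Take $\beta=2K+\frac12$, so that $M(x)^{-1}=2KN^{1/2}H^{-1}N^{1/2}$. Since $H\succeq KN$, we have $v_{j+1}I\preceq\hat H\preceq H_{22}\preceq14I$. Moreover,

$$H^{-1}=\operatorname{diag}(H_{11}^{-1},0)+U\hat H^{-1}U^T .$$

Chebyshev approximation gives a polynomial $\pi$ of degree $O(v_{j+1}^{-1/2}\log(2/\xi))$ with $|1-t\pi(t)|\le\xi$ on $[v_{j+1},14]$. Replace $\hat H^{-1}$ by $\pi(\hat H)$. □

**Lemma 4.** *Let $N$ have level $j$, put $v:=v_j$, and let $x\in\mathcal D$ and $0<\zeta<1$. There is a randomized test, using $O(v^{-1/2}\log(8n/(v\zeta)))$ queries, that either accepts $x$ or returns $u$ with $u^TS(x)u<0$. If $x$ is not $N$-feasible, it is accepted with probability at most $\zeta$.*

*Proof.* If $S_{11}(x)\not\succeq0$, return a suitable $u\in\mathcal V$. Otherwise use (9) with $\beta=1$, and note that $\hat H\preceq(2+v)I$.

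Let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$. Draw a Gaussian vector $g\in\mathcal V^\perp$ and compute $z:=\mathsf T_d((1+v)I-\hat H)g$. Accept if $z^T\hat Hz\ge v\|z\|^2$. Otherwise return $u:=Uz$. In that case

$$u^T(S(x)+N)u=z^T\hat Hz<v\|z\|^2\le u^TNu ,$$

so $u^TS(x)u<0$.

Suppose that $x$ is not $N$-feasible. Then $\hat H$ has a negative eigenvalue, with unit eigenvector $e$. Expanding in eigenvectors of $\hat H$ gives

$$z^T(\hat H-vI)z\le2\|g\|^2-v\,\mathsf T_d(1+v)^2(e^Tg)^2 .$$

With probability at least $1-\zeta$ we have $(e^Tg)^2\ge\zeta^2\|g\|^2/n$. Since $\mathsf T_d(1+v)\ge\frac12(1+\sqrt{2v})^d$, the right-hand side is then negative for some $d$ of the stated order. □

## 3. Random bundles

Lemma 2 gives a sign condition on a subspace. We now construct a small random subspace on which this condition implies a trace inequality, simultaneously for a large family of matrices. The dimension needed is only the square root of the entropy of the family.

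Let $Y$ be symmetric and $s\ge1$ an integer. Draw independent Gaussian matrices $G_1\in\mathbb R^{n\times4s}$ and $G_2\in\mathbb R^{n\times s}$, and put

$$\mathcal W:=\operatorname{range}\,[\,Y^2G_1,\ YG_2\,]. \tag{10}$$

**Theorem 1.** *Let $0<\delta,\zeta<1$. Let $\mathcal F$ be a fixed family of symmetric matrices of norm at most $3$. Suppose that $\mathcal F$ is covered by at most $e^h$ operator-norm balls of radius $\delta/12$ with centers in $\mathcal F$, and that*

$$s\ge s(h):=\big\lceil C_0\,\delta^{-1}\big(\sqrt h+\log(2/\zeta)\big)\big\rceil. \tag{11}$$

*Then, with probability at least $1-\zeta$, every $F\in\mathcal F$ that is negative semidefinite on $\mathcal W$ satisfies*

$$\operatorname{tr}(FY^2)\le\tfrac\delta2\operatorname{tr}Y^2. \tag{12}$$

*Proof.* We may assume $\|Y\|_F=1$. Let $\Pi$ be the orthogonal projector onto $\operatorname{range}(YG_1)$, and put $E:=Y(I-\Pi)$. We first show that

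$$\|E\|\le8/\sqrt s\quad\text{with probability at least }1-2e^{-s/8}. \tag{13}$$

If $s\ge n$, then $E=0$ almost surely. Otherwise write $Y=Y_1+Y_2$, where $Y_1$ retains $s$ eigenvalues of largest modulus. Then $\|Y_2\|\le1/\sqrt s$. Apply (4) with $t=\sqrt s/2$. With the stated probability,

$$\|G_1^Ty\|\ge\tfrac{\sqrt s}2\|y\|\ \text{ for all }y\in\operatorname{range}Y_1,\qquad\|G_1^TY_2\|\le\tfrac72 .$$

A unit vector $z\in\ker\Pi$ satisfies $G_1^TY_1z=-G_1^TY_2z$. Hence $\|Y_1z\|\le7/\sqrt s$, and (13) follows.

Now condition on a $G_1$ for which $\|E\|\le8/\sqrt s$, and define

$$Z:=Y\Pi Y+s^{-1}EG_2G_2^TE^T .$$

This matrix is positive semidefinite and its range lies in $\mathcal W$. Also

$$Z-Y^2=E(s^{-1}G_2G_2^T-I)E^T .$$

For a fixed symmetric $X$ with $\|X\|\le1$, the matrix $B:=E^TXE$ satisfies $\|B\|\le64/s$ and $\|B\|_F^2\le64/s$. With $\theta:=\delta/12$, inequality (5) gives

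$$\mathbb P\big(|\operatorname{tr}X(Z-Y^2)|>\theta\big)\le2\exp(-c\,\theta^2s^2/64).$$

Apply this to $X=I$ and to $X=F_0/3$ for each center $F_0$. For $C_0$ large enough, the total failure probability, including that of (13), is at most $\zeta$.

Outside the failure event we have $\operatorname{tr}Z\le2$. Let $F\in\mathcal F$ be negative semidefinite on $\mathcal W$, and let $F_0$ be a center within distance $\theta$ of $F$. Since $\operatorname{tr}(FZ)\le0$,

$$\operatorname{tr}(FY^2)\le\operatorname{tr}F(Y^2-Z)\le3\theta+\theta(\operatorname{tr}Y^2+\operatorname{tr}Z)\le6\theta=\tfrac\delta2. \qquad\square$$

## 4. Change of scale

We now obtain a feasible point at level $j$ by averaging $\tilde O(K)$ feasible points at level $j+1$. It is essential that this number be linear in $K$, because it is compounded across levels. Set

$$\delta:=\frac1{4K},\qquad T:=\lceil4K\log(2n)\rceil,\qquad\xi:=\frac{\delta}{48nT}.$$

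The widths $s_j$ and the procedure at level $J$ are specified in Sect. 5.

**Algorithm 1** (level $j<J$; the input is a tolerance $(N,\mathcal V)$ of level $j$).

**Step 0** (Initialization). Set $t:=0$.

**Step 1** (Inverse iteration). If $t=0$, set $Y:=I$. Otherwise set $Y:=R^t$, where $R$ is given by Lemma 3 at $\bar x_t$. Draw $\mathcal W$ by (10) with $s=s_j$.

**Step 2** (Bundling). Form $(N',\mathcal V')$ by (6), and query a basis of $N^{1/2}\mathcal W$.

**Step 3** (Coarse step). Call level $j+1$ with $(N',\mathcal V')$. Let $x_{t+1}$ be its answer.

**Step 4** (Update). Increase $t$ by one and set $\bar x_t:=(x_1+\dots+x_t)/t$. If $t=T$, return $\bar x_T$. Otherwise go to Step 1.

The matrix $Y$ is only applied to vectors and is never formed. If an earlier random error makes a required inverse undefined, the whole run stops with an arbitrary output.

One execution of Steps 1–3 is called a *pass*. A pass is *faulty* if $x_{t+1}$ is $N'$-feasible but $F(x_{t+1})$ violates (12).

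**Theorem 2.** *Suppose that each of $x_1,\dots,x_T$ is feasible for the tolerance $N'$ of its pass, and that none of these passes is faulty. Then $\bar x_T$ is $N$-feasible.*

*Proof.* Each $x_t$ satisfies $S(x_t)+KN\succeq0$ and $M(x_t)\succeq\frac12I$. The same holds for their averages, so Lemma 3 applies in Step 1.

Put $Z_0:=I$, $Z_t:=M(\bar x_t)^{-2t}$ and $\Phi_t:=\operatorname{tr}Z_t$. Since $M$ is affine and the logarithm is operator concave,

$$\log Z_{t+1}\preceq\log Z_t-2\log M(x_{t+1}).$$

Monotonicity of $\operatorname{tr}\exp$ and the Golden–Thompson inequality $\operatorname{tr}e^{X+X'}\le\operatorname{tr}(e^Xe^{X'})$ (see [4]) give

$$\Phi_{t+1}\le\operatorname{tr}\big(Z_tM(x_{t+1})^{-2}\big)=\Phi_t+\operatorname{tr}\big(Z_tF(x_{t+1})\big). \tag{14}$$

For $t\ge1$, Lemma 3 yields

$$\|Y^2-Z_t\|\le\big((1+\xi)^{2t}-1\big)\|M(\bar x_t)^{-1}\|^{2t}\le4T\xi\,\Phi_t .$$

Thus $\|Y^2-Z_t\|_1\le\delta\Phi_t/12$, which also holds for $t=0$. Using (12) and $\|F(x_{t+1})\|\le3$, we obtain

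$$\operatorname{tr}\big(Z_tF(x_{t+1})\big)\le\tfrac\delta2\big(1+\tfrac\delta{12}\big)\Phi_t+\tfrac\delta4\Phi_t\le\delta\Phi_t .$$

By (14), $\Phi_T\le ne^{\delta T}$. The smallest eigenvalue of $M(\bar x_T)$ is therefore at least

$$\Phi_T^{-1/(2T)}\ge1-\tfrac12\Big(\frac{\log n}T+\delta\Big)\ge1-\frac1{4K}.$$

The result follows from (8). □

**Proposition 1.** *(i) Apart from Step 3, a pass at level $j$ costs $\tilde O(s_jKv_{j+1}^{-1/2})$ queries.*

*(ii) There is $h_0=\tilde O(m)$ with the following property. If $s_j\ge s(h_0)$, then a pass at level $j$ is faulty with probability at most $\zeta$, conditionally on everything that precedes it.*

*Proof.* (i) Step 1 applies $R$ at most $9s_jT$ times, and Step 2 makes at most $5s_j$ queries.

(ii) Let $\mathcal F:=\{F(x):x\in\mathcal D,\ M(x)\succeq\frac12I\}$. Both $\mathcal F$ and $Y$ are determined before $\mathcal W$ is drawn. The matrices $M(x)$ lie in an affine space of dimension at most $m$ and have norm at most $2+2^J/\varepsilon$. The map $M\mapsto M^{-2}$ is $16$-Lipschitz on $\{M\succeq\frac12I\}$.

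The usual volume bound for nets therefore gives a cover of $\mathcal F$ as in Theorem 1, with $h_0=m\log(C2^J/(\varepsilon\delta))$. Apply Lemma 2 and Theorem 1. □

## 5. Global algorithms

To solve $(P_\lambda)$, we call Algorithm 1 at level $0$ with $N=\varepsilon I$ and $\mathcal V=\{0\}$. All calls to level $J$ share a convex *localization set* $\mathcal X$. It starts as $\mathcal D$, only shrinks, and always contains $\mathcal D_\lambda$. If

$$\operatorname{vol}\mathcal X<(\varepsilon/2)^m\operatorname{vol}\mathcal D, \tag{15}$$

the whole run stops with the second outcome of $(P_\lambda)$.

In both algorithms below, the number of passes and tests has a deterministic bound $\tilde O(m+1/\varepsilon)$ that does not depend on $\zeta$. We take $\zeta$ to be $\varepsilon/20$ divided by this bound. Then $\log(1/\zeta)=\tilde O(1)$.

### 5.1. High accuracy

Assume $m\le1/\varepsilon$. Take $K:=m^{1/(2J)}$, so that $v_J=\sqrt m\,\varepsilon$. Take $s_j:=s(h_0)=\tilde O(K\sqrt m)$ for all $j$.

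**Algorithm 2** (level $J$).

**Step 1** (Test). Apply Lemma 4 to the center of gravity $x$ of $\mathcal X$. If $x$ is accepted, return it.

**Step 2** (Cut). Otherwise query the vector $u$ given by the test, and replace $\mathcal X$ by $\{y\in\mathcal X:u^TS(y)u\ge0\}$. Stop if (15) holds. Otherwise go to Step 1.

**Theorem 3.** *Assume (1) and $m\le1/\varepsilon$. With probability at least $1-\varepsilon/10$, Algorithms 1 and 2 solve $(P_\lambda)$. They use $\tilde O(m^{3/4+1/J}\varepsilon^{-1/2})$ queries.*

*They can also be executed with $\tilde O(m^{3/4+1/J}\varepsilon^{-1/2}+m^{3/2+1/J})$ products $A(x)u$, where $x\in\mathcal D$, and $\tilde O(m)$ evaluations of $(u^TA_iu)_{i=0}^m$.*

*Proof.* Every cut preserves $\mathcal D_\lambda$ and removes the center of gravity of $\mathcal X$. By Grünbaum's theorem [13], it multiplies $\operatorname{vol}\mathcal X$ by at most $1-1/e$. There are therefore $O(mL)$ cuts in the whole run, and at most $T^J+O(mL)=\tilde O(m)$ tests. There are at most $T^{j+1}$ passes at level $j$.

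With probability at least $1-\varepsilon/10$, no pass is faulty and no test accepts an infeasible point. On this event, Theorem 2 and downward induction on $j$ show that every returned point is feasible for its tolerance. This proves correctness.

The tests cost $\tilde O(m\,v_J^{-1/2})=\tilde O(m^{3/4}\varepsilon^{-1/2})$ queries. Put $a:=K^{j+1}\le\sqrt m$. By Proposition 1, the passes at level $j$ cost

$$\tilde O\Big(a\cdot K\sqrt m\cdot\frac K{\sqrt{a\varepsilon}}\Big)=\tilde O\big(K^2\sqrt a\,\sqrt{m/\varepsilon}\big)=\tilde O\big(m^{3/4+1/J}\varepsilon^{-1/2}\big).$$

For the last claim, observe that a product with $\hat H$ needs only one product with $A(x)$ once $S(x)$ is known on $\mathcal V$. The latter can be computed with $\dim\mathcal V\le5Js(h_0)$ products. This is done once per pass or test, hence $\tilde O(m)$ times. Each cut needs one evaluation of $(u^TA_iu)_i$. □

### 5.2. Moderate accuracy

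Assume now $m>1/\varepsilon$, and take $K:=(4/\varepsilon)^{1/J}$, so that $v_J=4$. The last level then needs no queries. Indeed, given a tolerance of level $J$, consider the known affine map

$$S^\sharp(y):=\begin{bmatrix}S_{11}(y)&S_{12}(y)\\ S_{21}(y)&2I\end{bmatrix}.$$

On $\mathcal D$ we have $S(y)\preceq S^\sharp(y)\preceq S(y)+N$. So the set $\{y\in\mathcal D:S^\sharp(y)\succeq0\}$ contains $\mathcal D_\lambda$, and all its points are $N$-feasible.

**Algorithm 3** (level $J$). Replace $\mathcal X$ by $\{y\in\mathcal X:S^\sharp(y)\succeq0\}$. Stop if (15) holds. Otherwise return a uniformly distributed point of $\mathcal X$.

Random answers allow smaller bundles, provided that $\mathcal X$ does not shrink too fast. We therefore add a rule to Algorithm 1. Put

$$D_j:=m\log(2/\varepsilon)/T^{j+1}.$$

If a completed pass at level $j$ divides $\operatorname{vol}\mathcal X$ by more than $e^{D_j}$, its answer is *discarded* and the pass is repeated with fresh Gaussian matrices. The reduced set $\mathcal X$ is retained.

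By (15), at most $T^{j+1}$ passes are discarded at level $j$ in the whole run. If $n_j$ denotes the number of calls to level $j$, then $n_{j+1}\le Tn_j+T^{j+1}$. Hence

$$n_j\le(j+1)T^j. \tag{16}$$

**Lemma 5.** *Put*

$$\Lambda_j:=\big\lceil(J+1)T^Je^{D_j}/\zeta\big\rceil,\qquad h_j':=T^{J-j-1}\log\Lambda_j .$$

*If $s_j\ge s(h'_j)$, then a pass at level $j$ is both kept and faulty with probability at most $2\zeta$, conditionally on everything that precedes it.*

*Proof.* Let $\mathcal X_0$ be the localization set at the start of the pass. Draw independent uniform points $y_1,y_2,\dots$ in $\mathcal X_0$, independently of all other randomness. During the pass, let each call to Algorithm 3 read new terms of this sequence until one lies in the current set $\mathcal X$, and return that term. This does not change the law of the run.

As long as $\operatorname{vol}\mathcal X\ge e^{-D_j}\operatorname{vol}\mathcal X_0$, each call reads at most $e^{D_j}$ terms in conditional expectation. By (16) and Markov's inequality, the probability that the pass is kept and reads more than $\Lambda_j$ terms is at most $\zeta$.

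The answer of the pass is the mean of $\tau:=T^{J-j-1}$ answers of Algorithm 3. Let $\mathcal F$ consist of the matrices $F(x)$ such that $M(x)\succeq\frac12I$ and $x$ is a mean of $\tau$ points among $y_1,\dots,y_{\Lambda_j}$. This family has at most $\Lambda_j^\tau=e^{h'_j}$ members, and it is independent of $(G_1,G_2)$. Condition on the sequence $(y_i)$ and apply Lemma 2 and Theorem 1. □

**Theorem 4.** *Assume (1) and $m>1/\varepsilon$, and take $s_j:=s(\min\{h_0,h'_j\})$. With probability at least $1-\varepsilon/10$, Algorithms 1 and 3 with the discarding rule solve $(P_\lambda)$. They use $\tilde O(\sqrt m\,\varepsilon^{-3/4-2/J})$ queries.*

*Proof.* By Proposition 1(ii) and Lemma 5, with the stated probability no kept pass is faulty. Correctness follows from Theorem 2 as before.

Put $a:=K^{j+1}$. Since $a\le4/\varepsilon\le4m$,

$$h'_j=\tilde O\Big(\frac{K^J}a\Big(\frac ma+1\Big)\Big)=\tilde O\Big(\frac{mK^J}{a^2}\Big).$$

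Thus $s_j=\tilde O(K\sqrt m\,\min\{1,K^{J/2}/a\})$. By (16) there are $\tilde O(a)$ passes at level $j$. By Proposition 1(i) their total cost is

$$\tilde O\Big(K^2\sqrt{m/\varepsilon}\;\min\big\{\sqrt a,\sqrt{K^J/a}\big\}\Big)=\tilde O\big(K^{2+J/4}\sqrt{m/\varepsilon}\big).$$

Substituting $K^J=4/\varepsilon$ gives the result. □

### 5.3. Complexity of the eigenvalue problem

**Corollary 1.** *Fix $\eta>0$. There is a randomized algorithm that, for every instance of $(P)$ satisfying (1) and every $\varepsilon\in(0,1]$, returns an $\varepsilon$-minimizer with probability at least $2/3$. It uses*

$$\tilde O\Big(\sqrt{m/\varepsilon}\;\min\{m,1/\varepsilon\}^{1/4+\eta}\Big)$$

*queries.*

*Proof.* Take $J=\lceil2/\eta\rceil$ and combine Lemma 1 with Theorem 3 or Theorem 4. The failure probabilities sum to less than $1/3$. Finally replace $\varepsilon$ by $\varepsilon/3$. □

## 6. A lower bound

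We first show that a Schur complement of a Wishart matrix is hard to approximate. We then make it the solution of an eigenvalue problem.

### 6.1. Wishart matrices

We use four known facts.

(a) Let $W\sim\mathrm W(r,p)$ with $p\ge r+2$. Then $\mathbb E\,W^{-1}=I/(p-r-1)$. If $O$ is a fixed $k\times r$ matrix with orthonormal rows, then $(OW^{-1}O^T)^{-1}\sim\mathrm W(k,p-r+k)$ [21, Sect. 3.2].

(b) If $\Theta\sim\mathrm W(k,6k)$, then $\mathbb E\|\Theta\|\le Ck$ and $\mathbb E\|\Theta^{-1}\|\le C/k$. This follows by integrating the tail bounds in [14, Sect. 10].

(c) A nonzero, nonnegative polynomial $\psi$ of degree at most four in Gaussian variables satisfies $\mathbb P(\psi\le t\,\mathbb E\psi)\le Ct^{1/4}$ [6].

(d) Suppose that a deterministic algorithm multiplies $W\sim\mathrm W(r,p)$, $p\ge r$, by $q<r$ adaptively chosen orthonormal vectors, the columns of $Q_1$. Complete them to an orthogonal matrix $[Q_1,Q_2]$, as a function of the answers. Then

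$$\tilde W_q:=Q_2^TWQ_2-Q_2^TWQ_1(Q_1^TWQ_1)^{-1}Q_1^TWQ_2$$

has law $\mathrm W(r-q,p-q)$ and is independent of the answers [5, 27]. For one product this is the classical independence of a Wishart Schur complement from the eliminated column. Each later product amounts to a product with the previous Schur complement, so induction applies.

Let $k\ge1$, $r\ge2k$ and $p:=r+5k$. Let $W\sim\mathrm W(r,p)$, and let $E$ consist of the first $k$ columns of $I_r$. By (a), the Schur complement

$$\Sigma:=(E^TW^{-1}E)^{-1}$$

has law $\mathrm W(k,6k)$.

**Proposition 2.** *There are $c_1,c_2>0$ such that any algorithm making at most $c_1r$ products with $W$ returns a matrix $\hat\Sigma$ with $\|\hat\Sigma-\Sigma\|_1\le c_2k^2$ with probability at most $1/2$.*

*Proof.* We may assume that the algorithm is deterministic and uses exactly $q=\lfloor c_1r\rfloor\le r/2$ orthonormal vectors. After $i\le q$ products, block inversion gives

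$$\Sigma^{-1}=\Gamma_i+B_i\tilde W_i^{-1}B_i^T, \tag{17}$$

where

$$\Gamma_i:=E^TQ_1(Q_1^TWQ_1)^{-1}Q_1^TE,\qquad B_i:=E^T\big(Q_2-Q_1(Q_1^TWQ_1)^{-1}Q_1^TWQ_2\big).$$

Both $\Gamma_i\succeq0$ and $B_i$ are determined by the first $i$ answers.

*The known part $\Gamma_q$ is small.* By (a), (d) and (17), the conditional expectation of $\Sigma^{-1}$ given $i$ answers dominates $B_iB_i^T/(5k-1)$. Jensen's inequality and (b) give $\mathbb E\|B_i\|^2\le5C$.

If the next vector is $Q_2y$, with $\|y\|=1$, then

$$\Gamma_{i+1}-\Gamma_i=\frac{B_iyy^TB_i^T}{y^T\tilde W_iy}.$$

The denominator is conditionally $\chi^2_{p-i}$, so its inverse has mean $1/(p-i-2)\le2/r$. Since $\Gamma_0=0$,

$$\mathbb E\operatorname{tr}\Gamma_q\le10Cc_1. \tag{18}$$

*The unknown part fluctuates.* Put $B:=(B_qB_q^T)^{1/2}$. Since $r-q\ge k$, we can write $B_q=BO$, where $O$ has orthonormal rows. By (a) and (d),

$$\Sigma^{-1}=\Gamma_q+B\Theta^{-1}B ,$$

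where $\Theta\sim\mathrm W(k,6k)$ is independent of the answers. Replace $\Theta$ by an independent copy $\Theta'$, and call the resulting matrix $\Sigma'$. Given the answers, $\Sigma$ and $\Sigma'$ are independent and identically distributed.

By (b), there is an absolute constant $b$ such that, with probability at least $0.95$, the spectra of $\Sigma,\Sigma',\Theta,\Theta'$ all lie in $[k/b,bk]$. By (18), for $c_1$ small enough, $\operatorname{tr}\Gamma_q\le1/(4b)$ with probability at least $0.95$.

Suppose that both events occur. At most $k/2$ eigenvalues of $\Gamma_q$ exceed $1/(2bk)$, and

$$(b/k)B^2\succeq\Sigma^{-1}-\Gamma_q\succeq I/(bk)-\Gamma_q .$$

So $B^2$ has at least $l:=\lceil k/2\rceil$ eigenvalues that are at least $1/(2b^2)$.

Let the rows of $O_1$ be $l$ leading orthonormal eigenvectors of $B$. Put $\Theta_1:=(O_1\Theta^{-1}O_1^T)^{-1}$, and define $\Theta_1'$ in the same way. On our two events, both have norm at most $bk$. Using $X-X'=X(X'^{-1}-X^{-1})X'$, we obtain

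$$\begin{aligned}
\|\Theta_1-\Theta_1'\|_1&\le(bk)^2\|\Theta_1^{-1}-\Theta_1'^{-1}\|_1\\
&\le2b^4k^2\|\Sigma^{-1}-\Sigma'^{-1}\|_1\le2b^6\|\Sigma-\Sigma'\|_1 .
\end{aligned}$$

Consequently $\psi:=\|\Theta_1-\Theta_1'\|_F^2\le2b^7k\,\|\Sigma-\Sigma'\|_1$.

Unconditionally, $\Theta_1$ and $\Theta'_1$ are independent with law $\mathrm W(l,5k+l)$. Each of their entries has variance at least $5k$, so $\mathbb E\psi\ge k^3$. By (c), for some $c_3>0$, we have $\psi>c_3k^3$ with probability at least $0.95$. With $c_2:=c_3/(4b^7)$, it follows that

$$\mathbb P\big(\|\Sigma-\Sigma'\|_1\le2c_2k^2\big)\le0.15 .$$

Let $\rho$ be the success probability of the algorithm. By conditional independence and Jensen's inequality, $\hat\Sigma$ is within $c_2k^2$ of both $\Sigma$ and $\Sigma'$ with probability at least $\rho^2$. Hence $\rho^2\le0.15$, and $\rho<1/2$. □

### 6.2. The hard eigenvalue problem

**Theorem 5.** *There are absolute constants $c,\varepsilon_0>0$ with the following property. For all $m\ge1$ and $0<\varepsilon\le\varepsilon_0$, there are a convex body $\mathcal D\subset\mathbb R^m$ and matrices $A_1,\dots,A_m$ of order $n=O(\sqrt{m/\varepsilon})$ such that the following holds. Any randomized algorithm that returns an $\varepsilon$-minimizer with probability at least $2/3$, for every $A_0$ satisfying (1), makes at least $c\sqrt{m/\varepsilon}$ queries in the worst case. This is so even if it knows $A_1,\dots,A_m$.*

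*Proof.* Let $k$ be the largest integer with $k(k+1)/2\le m$. Then $k\ge\sqrt{m/3}$. Put $r:=\lfloor c_4k/\sqrt\varepsilon\rfloor$, where $c_4:=\sqrt{c_2/792}$. For $\varepsilon_0$ small we have $r\ge10k$, and hence $p=r+5k\le2r$.

Let $W=G^TG\sim\mathrm W(r,p)$, and define

$$H:=\frac{\Delta W\Delta}{18p},\qquad\Delta:=\operatorname{diag}\big(\sqrt{k/r}\,I_k,\ I_{r-k}\big).$$

The variable is a symmetric $k\times k$ matrix $X$ with $\|X\|\le\frac14$. Any remaining coordinates range over $[-1,1]$ and have no effect. With $\gamma:=1/22$, set

$$A(X):=\operatorname{diag}(EXE^T-H,\ 0)-\frac\gamma k(\operatorname{tr}X)\,I_{r+1}.$$

Only $A_0$ depends on $W$, and one product with $W$ answers one query.

Write $H$ in blocks of sizes $k$ and $r-k$, and put

$$U:=\begin{bmatrix}I_k\\-H_{22}^{-1}H_{21}\end{bmatrix},\qquad X_0:=U^THU=\frac{k}{18rp}\,\Sigma .$$

By (4), $\|H\|\le\frac12$ with probability at least $1-e^{-p/2}\ge0.99$. In that case (1) holds, and $0\preceq X_0\preceq H_{11}\preceq\frac14I$.

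Splitting $G=[G',G'']$ after $k$ columns gives $H_{22}^{-1}H_{21}=\sqrt{k/r}\,(G'')^\dagger G'$. By (a),

$$\mathbb E\|H_{22}^{-1}H_{21}\|_F^2=\frac kr\cdot\frac{k(r-k)}{6k-1}\le\frac k5 .$$

So $\|U\|_F^2\le11k$ with probability at least $0.98$. Assume from now on that both events occur.

For a given $X$, let $\mu:=\max\{0,\lambda_1(EXE^T-H)\}$, so that $f(X)=\mu-\frac\gamma k\operatorname{tr}X$. Since $H\succeq EX_0E^T$, we have $f(X_0)=-\frac\gamma k\operatorname{tr}X_0$. Multiplying $EXE^T\preceq H+\mu I$ by $U^T$ and $U$ shows that

$$Z:=X_0+\mu U^TU-X\succeq0 .$$

Using $2\gamma\|U\|_F^2\le k$, we find

$$f(X)-f(X_0)=\mu+\frac\gamma k\big(\operatorname{tr}Z-\mu\|U\|_F^2\big)\ge\frac\gamma k\big(\operatorname{tr}Z+\mu\|U\|_F^2\big)\ge\frac\gamma k\|X-X_0\|_1 .$$

If $X$ is an $\varepsilon$-minimizer, then $\hat\Sigma:=18rpX/k$ therefore satisfies

$$\|\hat\Sigma-\Sigma\|_1\le18rp\,\varepsilon/\gamma\le792r^2\varepsilon\le c_2k^2 .$$

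A correct algorithm produces such a $\hat\Sigma$ with probability at least $0.97\cdot\frac23>\frac12$. By Proposition 2 it makes more than $c_1r=\Omega(\sqrt{m/\varepsilon})$ queries. □

## 7. Conclusion

Semidefinite bundles give a worst-case advantage over the cutting-plane bound (2) when cost is measured in matrix–vector queries. Under the normalization (1) alone, the factor $m$ can be replaced by $m^{3/4+\eta}$ while keeping the optimal dependence $\varepsilon^{-1/2}$ on the accuracy. At a fixed small accuracy it can be replaced by $\sqrt m$, and this is optimal up to logarithms.

Two questions remain open. The first is whether the factor $\min\{m,1/\varepsilon\}^{1/4+\eta}$ between Corollary 1 and Theorem 5 can be removed. The second concerns the work between queries, which we have not counted, and the behavior of the method in finite precision.
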